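# Worst-case convergence of online and batch k-means

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case rate of MacQueen's online $k$-means algorithm, which keeps each center at the mean of the samples it has received. For distributions of variance at most one, the smallest squared gradient norm over $T$ samples is $\mathcal O(k/\log T)$ with probability $0.9$. We prove a matching lower bound with two centers and the algorithm's own random initialization. Reaching gradient norm $\epsilon$ therefore takes $\exp(\Theta(\epsilon^{-2}))$ samples in the worst case. A discrete version of the construction shows that Lloyd's algorithm can take $2^{\Omega(n)}$ iterations on $n$ points, again with only two centers.

## 1 Introduction

Clustering and vector quantization are commonly posed as the problem
$$\min_{c=(c_1,\dots,c_k)}\Big\{f(c)=\tfrac12\,\mathbb E_{X\sim P}\min_i\|X-c_i\|^2\Big\},\tag{1}$$
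where $P$ is a distribution on $\mathbb R^d$. For streaming data, the classical method is due to MacQueen [13]. Each sample moves its nearest center, with a step equal to the inverse of the number of samples that center has received. The same rule underlies mini-batch $k$-means [18].

Although this algorithm dates from 1967, its rate of convergence has remained open. Dasgupta, Mahajan and So [5] single it out as particularly hard to analyze. They prove asymptotic convergence for a modification and leave open the question of rates. Steps of order $1/t$ are known to be slow on some objectives [15]. However, (1) is a very special objective, and for $k=1$ these steps compute the sample mean, which converges at the optimal rate.

**Contributions.** We show that with two centers, the worst-case rate for the squared gradient norm is $\Theta(1/\log T)$. The upper bound is a quantitative form of MacQueen's supermartingale argument. Our main contribution is the lower bound, which has the following features:

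- It holds for every iterate up to time $T$, with probability $0.9$.
- It applies to the unmodified algorithm, initialized at the first two samples.
- It needs only dimension $\mathcal O(\log\log T)$, and $P$ can have a smooth, compactly supported density.

We also give an exponential lower bound for Lloyd's batch algorithm [12] with $k=2$. Table 1 summarizes the comparison with earlier results.

| | Algorithm | Setting | Result |
|---|---|---|---|
| [13] | online | density, compact convex support | cost converges, no rate |
| [5] | online, modified steps | density, bounded support | stationarity, no rate |
| [19] | online, deterministic steps | finite data set | $\mathcal O(1/T)$, data-dependent constants |
| **This work** | online, $k=2$ | variance at most one | $\Theta(1/\log T)$ |
| [9] | Lloyd, $k=2$ | $n$ points | $\Omega(n)$ iterations |
| [20] | Lloyd, $k=\Theta(n)$ | $n$ points | $2^{\Omega(n)}$ iterations |
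| **This work** | Lloyd, $k=2$ | $n$ points | $2^{\Omega(n)}$ iterations |

*Table 1: Guarantees and lower bounds for $k$-means algorithms.*

### 1.1 Related work

Bottou and Bengio [2] interpreted online $k$-means as stochastic gradient descent. Tang and Monteleoni [19] obtained rates on finite data sets after replacing the counts by a common deterministic schedule. Lower bounds for gradient methods on general smooth functions [3, 6] do not transfer to (1), since there one chooses the objective freely. Here a single distribution determines the objective, the noise, the step sizes and the initial point.

For Lloyd's algorithm, an $\mathcal O(1/T)$ rate for the Frank–Wolfe gap is given in [17]. The worst-case number of iterations was studied in [4, 9]. Arthur and Vassilvitskii [1] proved a lower bound of $2^{\Omega(\sqrt n)}$, and Vattani [20] improved it to $2^{\Omega(n)}$ in the plane. In both constructions, $k$ grows polynomially with $n$. For $k=2$, PLS-hardness is known for the Hartigan–Wong method [14], which uses different moves. We are not aware of a superpolynomial lower bound for Lloyd's algorithm with constant $k$.

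Our instances are chains in which each variable oscillates faster than its predecessor. This idea appears in Nesterov's Chebyshev–Rosenbrock function [8, 11]. Exponential transients are also known for symmetric threshold networks [7]. Our discrete instance is such a network, with the additional requirement that its weights form a Gram matrix.

### 1.2 Notation

Superscripts denote time, and $\mathbb E_t$ is expectation given the first $t$ samples. We identify $\mathbb C$ with $\mathbb R^2$, write $\mathrm i$ for the imaginary unit, and use $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. The letter $C$ and the notation $\mathcal O(\cdot)$ refer to absolute constants.

> **Assumption 1.** The samples $X^1,X^2,\dots$ are independent with law $P$, and $\mathbb E\|X-\mathbb EX\|^2\le1$.

We use two standard consequences of Doob's inequalities.

**(M1)** If $Y^t\ge0$ are i.i.d., then $\Pr(\sup_t\frac1t\sum_{l\le t}Y^l>x)\le\mathbb EY^1/x$.

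**(M2)** Let $Y^t$ be martingale differences with $\mathbb E\|Y^t\|^2\le b^2$, and let $\gamma\in\{0.4,0.48\}$. With probability at least $1-Cb^2n^{2\gamma-1}$, both $\|\frac1t\sum_{l\le t}Y^l\|$ and $\|\sum_{l>t}Y^l/l\|$ are at most $t^{-\gamma}$ for all $t\ge n$.

The first is the maximal inequality for reverse martingales. The second follows from the $L^2$ maximal inequality on dyadic blocks.

## 2 Algorithm and preliminaries

> **Algorithm 1** (online $k$-means [13])
>
> **Initialize:** $c_i^k=X^i$ and $N_i^k=1$ for $i=1,\dots,k$.
>
> **For** $t=k,k+1,\dots$: let $i$ be the smallest index of a center nearest to $X^{t+1}$, and set
> $$N_i^{t+1}=N_i^t+1,\qquad c_i^{t+1}=c_i^t+\frac{X^{t+1}-c_i^t}{N_i^t+1}.$$
> The other centers and counts are unchanged.

**Near stationarity.** Let $V_i(c)$ be the set of points assigned to center $i$. Define
$$p_i(c)=P(V_i(c)),\qquad g_i(c)=\mathbb E\big[(c_i-X)\mathbf 1\{X\in V_i(c)\}\big].$$
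The vector $g=(g_1,\dots,g_k)$ vanishes exactly when every cell of positive mass has its center at its centroid. It equals $\nabla f$ when ties have probability zero. Evaluating the cost of $c+\Delta$ with the cells of $c$ gives
$$f(c+\Delta)\le f(c)+\sum_i\Big(\langle g_i(c),\Delta_i\rangle+\frac{p_i(c)}2\|\Delta_i\|^2\Big).\tag{2}$$

**Two centers.** For $k=2$, let $\sigma^t=1$ if $X^t$ goes to the first center and $\sigma^t=-1$ otherwise. Set
$$\bar X^t=\frac1t\sum_{l\le t}X^l,\qquad \omega^t=\frac1t\sum_{l\le t}\sigma^l,\qquad u^t=\frac1t\sum_{l\le t}\sigma^lX^l,\qquad a^t=u^t-\omega^t\bar X^t.$$
Then $c_1=(\bar X+u)/(1+\omega)$ and $c_2=(\bar X-u)/(1-\omega)$, so
$$\frac{c_1-c_2}2=\frac{a}{1-\omega^2},\qquad\frac{c_1+c_2}2=\frac{\bar X-\omega u}{1-\omega^2}.\tag{3}$$
Define the offset $s^t=\langle a^t,(c_1^t+c_2^t)/2\rangle$. Apart from ties, $\sigma^{t+1}=\operatorname{sign}(\langle X^{t+1},a^t\rangle-s^t)$.

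**The hard distribution.** We work in $\mathbb R\times\mathbb C^{m+1}$ and write $x=(x_0,x_1,\dots,x_{m+1})$. Let $e_0$ be the first unit vector, and let $[z]_j$ have $z$ in block $j$ and zeros elsewhere.

Fix $K=10^4$. We choose positive constants $\eta,\mu,\beta,\lambda$ in this order, each sufficiently small given the previous ones. None depends on $m$ or $T$. In the proofs, the constants in $C$ and $\mathcal O(\cdot)$ do not depend on these four parameters. Put
$$r_j=\mu2^{-j},\qquad R_j=50j,\qquad\xi_j=r_jR_j,\qquad q_j=4r_j/R_j.$$
Let $U$ be uniform on the unit sphere of $\mathbb R^3$, and let $\phi$ be an independent uniform angle. The distribution $P_m$ is the following mixture.

| Component | Probability | Sample |
|---|---|---|
| wheel $j$, for $1\le j\le m$ | $q_j$ | $U_1\xi_je_0+U_2R_j[1]_j+U_3R_j[\mathrm i]_j$ |
| link $j$, for $1\le j<m$ | $\beta q_j$ | $U_1\xi_je_0+U_2R_j[e^{\mathrm i\phi}]_j+2U_3R_j[e^{\mathrm iK\phi}]_{j+1}$ |
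| drive | $\lambda q_1$ | $U_1\xi_1e_0+U_2R_1[1]_1$ |
| anchor | the remainder | $\pm e_0+\mu[e^{\mathrm i\phi}]_{m+1}$, with a fair sign |

The anchors hold the two centers near $\pm e_0$. Wheel $j$ keeps the block $a_j$ near a circle, and link $j$ makes $a_{j+1}$ turn $K$ times for each turn of $a_j$. The drive rewards a rotation of $a_1$, which is possible only through a very long motion of $a_m$.

We say that wheel $j$ and link $j$ have level $j$, and that the drive has level $1$. Level $j$ has probability at most $3q_j$, and its samples have norm at most $2R_j$. Hence
$$\mathbb E\big[(1+\|X\|^2)\mathbf 1\{X\text{ is not an anchor}\}\big]=\mathcal O(\mu).\tag{4}$$
Thus $P_m$ is symmetric with variance less than $2$. Dividing the samples by $\sqrt2$ at the end gives Assumption 1.

## 3 Convergence analysis

### 3.1 Preliminary results

The proofs of the following lemmas are in Appendix A. The first holds for every $k$ and every distribution.

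**Lemma 1.** *Let Assumption 1 hold and $\kappa\in(0,1)$. With probability at least $1-\kappa$,*
$$\sum_{t\ge k}\frac{\|g(c^t)\|^2}{t+1}\le\frac{6k}{\kappa^2}.$$

In the remaining lemmas, $k=2$ and $P=P_m$. The force transmitted by a link is described by
$$w(\delta)=\frac{d}{d\delta}\,\mathbb E_\phi\sqrt{1+3\cos^2\phi+3\cos^2(K\phi+\delta)}.$$

**Lemma 2.** *The function $w$ is smooth, odd, $\pi$-periodic and not identically zero. Let $a_0\ge1/2$, $s\in\mathbb R$, $\sigma=\operatorname{sign}(\langle X,a\rangle-s)$ and $\alpha_j=a_j/r_j$. For $1\le j\le m$, we have $\mathbb E[\sigma X_j]=\Gamma_ja_j$, where $\Gamma_j$ is a symmetric $2\times2$ matrix with $\|\Gamma_j\|\le28$ and*
$$\Gamma_j=\frac{2}{\sqrt{a_0^2+|\alpha_j|^2}}\,I+\mathcal O(\beta+s^2/\xi_j^2).\tag{5}$$
*Suppose also that $|a_0-1|\le\eta$, and that $\big||\alpha_l|-\sqrt3\big|\le2\eta$ for all $1\le l\le m$ with $|l-j|\le1$. Then*
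$$\langle\mathrm i\alpha_j,\Gamma_j\alpha_j\rangle=2\beta\big(Kw(\delta_j)-4w(\delta_{j-1})\big)+\mathcal O(\beta\eta+s^2/\xi_j^2),\tag{6}$$
*where $\delta_l=K\arg\alpha_l-\arg\alpha_{l+1}$, and $w(\delta_0)=w(\delta_m)=0$ by convention.*

These formulas are useful once the offset is small, which the next lemma guarantees. At its time $n_0$, we exchange the names of the centers if necessary, so that $a_0^{n_0}\ge0$.

**Lemma 3.** *There is $n_0=n_0(\eta)$ such that, with probability at least $0.99$, for all $t\ge n_0$,*
$$\|a^t-e_0\|\le\eta^2,\quad\|\bar X^t\|\le t^{-0.4},\quad|\omega^t|\le4t^{-0.4},\quad|s^t|\le10t^{-0.4},\quad|\mathbb E_t\sigma^{t+1}|\le\tfrac15t^{-0.4}.\tag{7}$$

We next remove the noise from each block. For $t\ge n_0$, let $\alpha_j^t=a_j^t/r_j$, $z_j^t=u_j^t/r_j$ and $Y_j^t=\sigma^tX_j^t/r_j$. Define
$$y_j^t=z_j^t+\sum_{l>t}\frac{Y_j^l-\mathbb E_{l-1}Y_j^l}{l},\qquad\text{so that}\qquad y_j^{t+1}-y_j^t=\frac{\mathbb E_tY_j^{t+1}-z_j^t}{t+1}.\tag{8}$$
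The series converges almost surely, since its partial sums form an $L^2$-bounded martingale. Each block must first leave the unstable point at the origin. We show this by an argument in the spirit of Pemantle [16], with an explicit bound on the time.

**Lemma 4.** *Let $t_j=\lceil\exp(3^j/\sqrt\beta)\rceil$. With probability at least $0.97$, (7) holds for all $t\ge n_0$, and for all $j\ge1$, $l\le\min(j+2,m)$ and $t\ge t_j$,*
$$\big||y_l^t|-\sqrt3\big|\le\eta,\qquad|y_l^t-z_l^t|+|y_l^t-\alpha_l^t|+(s^t/\xi_l)^2=\mathcal O(t^{-0.48}).$$

Let $\theta_j^t$ be an argument of $y_j^t$, chosen with increments in $(-\pi,\pi]$. For a horizon $T$, set
$$D_j=\max_{t_j\le t\le T}|\theta_j^t-\theta_j^{t_j}|,$$
with $D_j=0$ if $t_j>T$. The last lemma says that the links do not slip, whatever the initial angles are.

**Lemma 5.** *On the event of Lemma 4, $D_1\le8/K+K^{1-m}D_m$.*

### 3.2 Main result

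**Theorem 1.** *(i) Let Assumption 1 hold. With probability at least $0.9$, Algorithm 1 satisfies, for all $T\ge k$,*
$$\min_{k\le t\le T}\|g(c^t)\|^2\le\frac{600k}{\log\frac{T+2}{k+1}}.$$
*(ii) There is an absolute constant $C_0$ with the following property. For every $T\ge16$, there is a distribution satisfying Assumption 1, in dimension at most $C_0\log\log T$, on which Algorithm 1 with $k=2$ satisfies, with probability at least $0.9$,*
$$\min_{2\le t\le T}\|g(c^t)\|^2\ge\frac1{C_0\log T}.$$

*Proof sketch.* Part (i) follows from Lemma 1. For part (ii), let $L=K^{m-1}r_m$.

• *Bound for the rotation.* By Lemma 1 and the Cauchy–Schwarz inequality, the drift moves the centers a total distance of $\mathcal O(\sqrt{\log T})$. Hence $D_m=\mathcal O(\sqrt{\log T}/r_m)$. By Lemma 5, the first wheel barely turns if $L$ is a large multiple of $\sqrt{\log T}$.

• *Bound for the gradient.* Rotating every block $j$ by the angle $K^{j-1}\psi$ preserves all components except the drive. The derivative of $f$ in $\psi$ therefore comes from the drive alone. It is bounded away from zero unless $\theta_1$ is near a multiple of $\pi/2$. This rotation moves the centers at speed $\mathcal O(L)$, so $\|g\|$ is at least a constant times $1/L$. ∎

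### 3.3 Discussion

For $k=2$, Theorem 1 says that the worst-case number of samples needed to reach $\|g\|\le\epsilon$ is $\exp(\Theta(\epsilon^{-2}))$. Our constant $C_0$ is extremely large, and we have not tried to reduce it.

**Dependence on the support.** The hard distribution lies in a ball of radius $\mathcal O(\log\log T)$. If the data must lie in the unit ball, rescaling loses only a factor $(\log\log T)^2$ in part (ii).

**Dependence on the step size.** Suppose the data lie in the unit ball, and replace the step $1/(N_i+1)$ by $1/\sqrt{N_i+1}$. The proof of Lemma 1, with $f\le2$, gives
$$\sum_{t=k}^T\frac{\mathbb E\|g(c^t)\|^2}{\sqrt{t+1}}\le2+2k\log(T+1).$$
This variant needs only $\tilde{\mathcal O}(k^2\epsilon^{-4})$ samples. Keeping exact running means is thus exponentially slower in the worst case.

**Dependence on $k$.** The upper bound is linear in $k$, while the lower bound is for $k=2$. We do not know whether the factor $k$ is needed.

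## 4 Applications and extensions

### 4.1 Applications

**Smooth densities.** The analyses in [5, 13] assume that $P$ has a density. This restriction does not improve the rate.

**Corollary 1.** *In Theorem 1(ii), the distribution can be chosen with a $C^\infty$, compactly supported density. In that case $g=\nabla f$ along the run.*

**Lloyd's algorithm on a distribution.** Lloyd's algorithm moves all centers to the centroids of their cells at once. By (2), each iteration lowers $f$ by at least $\|g\|^2/2$. Hence $\min_{t\le T}\|g(c^t)\|^2\le2f(c^0)/T$, and this order is tight.

**Corollary 2.** *There is an absolute constant $C_0'$ such that, for every $T\ge1$, some distribution of variance at most one and some pair of initial centers with $f(c^0)\le1$ give $\min_{t\le T}\|g(c^t)\|^2\ge1/(C_0'T)$ for Lloyd's algorithm.*

### 4.2 An extension: Lloyd's algorithm on finite data sets

On $n$ points with $k=2$, Lloyd's algorithm never returns to a partition, so it stops within $2^n$ iterations. This bound is tight up to the constant in the exponent.

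**Theorem 2.** *For every $m\ge1$, there are $n=12m+2$ distinct, unweighted points in $\mathbb R^{n/2}$ and two initial centers from which Lloyd's algorithm takes at least $2\cdot3^m\ge3^{n/12}$ iterations. No ties or empty clusters occur.*

The proof, in Appendix B, replaces each wheel by six pairs of points that change cluster one after another. Each pass through one level forces three passes through the next. The dimension must grow with $n$, since there are only $n^{\mathcal O(kd)}$ Voronoi partitions [10].

Whether the rate in Theorem 1(ii) can be attained in a fixed dimension remains open.

## References

[1] D. Arthur and S. Vassilvitskii. How slow is the k-means method? *SoCG*, 2006.

[2] L. Bottou and Y. Bengio. Convergence properties of the k-means algorithms. *NIPS 7*, 1995.

[3] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

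[4] S. Dasgupta. How fast is k-means? *COLT*, 2003.

[5] S. Dasgupta, G. Mahajan, and G. So. Convergence of online k-means. arXiv:2202.10640, 2022.

[6] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

[7] E. Goles and S. Martínez. Exponential transient classes of symmetric neural networks for synchronous and sequential updating. *Complex Systems*, 1989.

[8] M. Gürbüzbalaban and M. Overton. On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. *Nonlinear Anal.*, 2012.

[9] S. Har-Peled and B. Sadri. How fast is the k-means method? *Algorithmica*, 2005.

[10] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.

[11] F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.*, 2013.

[12] S. Lloyd. Least squares quantization in PCM. *IEEE Trans. Inf. Theory*, 1982.

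[13] J. MacQueen. Some methods for classification and analysis of multivariate observations. *Fifth Berkeley Symposium*, 1967.

[14] B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer. Complexity of local search for Euclidean clustering problems. *ISAAC*, 2024.

[15] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[16] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.

[17] M. Pokojovy, J. M. Jobe, and S. Lacoste-Julien. Lloyd's K-means clustering algorithm is Frank–Wolfe in disguise. arXiv:2607.25190, 2026.

[18] D. Sculley. Web-scale k-means clustering. *WWW*, 2010.

[19] C. Tang and C. Monteleoni. Convergence rate of stochastic k-means. *AISTATS*, 2017.

[20] A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.*, 2011.

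## A Proofs

### Proof of Lemma 1

Translate so that $\mathbb EX=0$. The increment $\Delta_i=c_i^{t+1}-c_i^t$ satisfies
$$\mathbb E_t\Delta_i=-\frac{g_i(c^t)}{N_i^t+1},\qquad\mathbb E_t\|\Delta_i\|^2\le\frac{2f(c^t)}{(N_i^t+1)^2}.$$
Since $N_i^t\le t$, (2) gives
$$\mathbb E_tf(c^{t+1})\le f(c^t)-\frac{\|g(c^t)\|^2}{t+1}+f(c^t)\sum_i\frac{p_i(c^t)}{(N_i^t+1)^2}.\tag{9}$$

Let $S^t=\frac1t\sum_{l\le t}\|X^l\|^2$, and let $\tau$ be the first $t\ge k$ with $S^t>2/\kappa$. By (M1), $\Pr(\tau<\infty)\le\kappa/2$. Jensen's inequality gives $\min_i\|c_i^t\|^2\le\sum_i(N_i^t/t)\|c_i^t\|^2\le S^t$. Thus $f(c^t)\le(1+S^t)/2\le2/\kappa$ for $t<\tau$.

The count $N_i$ increases with conditional probability $p_i(c^t)$, so
$$\mathbb E\sum_t\frac{p_i(c^t)}{(N_i^t+1)^2}\le\sum_{N\ge2}N^{-2}<1.$$
Also $\mathbb Ef(c^k)\le\frac12\mathbb E\|X-X^1\|^2\le1$. Summing (9) up to $\tau$ yields
$$\mathbb E\sum_{k\le t<\tau}\frac{\|g(c^t)\|^2}{t+1}\le1+\frac{2k}\kappa\le\frac{3k}\kappa.$$
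Markov's inequality at level $\kappa/2$ finishes the proof. ∎

### Proof of Lemma 2

Let $W(\delta)$ be the expectation in the definition of $w$. It is smooth, even and $\pi$-periodic. To see that it is not constant, use
$$\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-vx})v^{-3/2}\,dv\quad\text{with}\quad x=4+\tfrac32\cos2\phi+\tfrac32\cos(2K\phi+2\delta).$$
For uniform $\delta$, the angle $2K\phi+2\delta$ is uniform and independent of $\phi$. The modified Bessel functions satisfy $\mathbb E[e^{-v\cos\phi}\cos n\phi]=(-1)^nI_n(v)$, with $I_n(v)>0$ for $v>0$. Therefore
$$\mathbb E_\delta[W(\delta)\cos2\delta]=\frac{(-1)^K}{2\sqrt\pi}\int_0^\infty e^{-4v}I_K(3v/2)\,I_1(3v/2)\,v^{-3/2}\,dv\ne0.$$

Anchors vanish in blocks $1,\dots,m$. Given its component and $\phi$, every other sample has the form $X=BU$. Each column of $B$ lies in a single block, so $BB^\top$ is block diagonal. Put $\ell=\|B^\top a\|$, which is at least $\xi_ja_0$ at level $j$. By Archimedes' theorem, $\langle X,a\rangle$ is uniform on $[-\ell,\ell]$. Consequently
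$$\big|\mathbb E[\sigma\mid B]\big|\le\frac{|s|}\ell,\qquad\mathbb E[\sigma X\mid B]=\Big(1-\frac{s^2}{\ell^2}\Big)_+\frac{BB^\top a}{2\ell}.\tag{10}$$

Define
$$H_j=\sqrt{a_0^2+\langle\alpha_j,e^{\mathrm i\phi}\rangle^2+\langle\alpha_{j+1},e^{\mathrm iK\phi}\rangle^2},$$
and let $\Pi_\phi$ be the projection onto the direction $e^{\mathrm i\phi}$. We have $q_jR_j^2=4\xi_j$ and $2R_jr_{j+1}=\xi_j$. Without the factors $(1-s^2/\ell^2)_+$, formula (10) therefore gives
$$\Gamma_j=\frac{2I}{\sqrt{a_0^2+|\alpha_j|^2}}+2\beta\,\mathbb E_\phi\frac{\Pi_\phi}{H_j}+8\beta\,\mathbb E_\phi\frac{\Pi_{K\phi}}{H_{j-1}}+\frac{2\lambda\mathbf 1\{j=1\}\,\Pi_0}{\sqrt{a_0^2+(\operatorname{Re}\alpha_1)^2}},$$
where terms for absent links are omitted. The missing factors lie in $[0,1]$. Since $\xi_j$ is nonincreasing, they equal $1-\mathcal O(s^2/\xi_j^2)$. This proves (5) and $\|\Gamma_j\|\le14/a_0\le28$.

In $\langle\mathrm i\alpha_j,\Gamma_j\alpha_j\rangle$, the first term contributes zero and the last contributes $\mathcal O(\lambda)=\mathcal O(\beta\eta)$. The middle terms give the derivative of $2\beta\,\mathbb EH_j+8\beta\,\mathbb EH_{j-1}$ with respect to $\arg\alpha_j$. Shifting $\phi$ by $\arg\alpha_j$ shows that
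$$\mathbb EH_j=\mathbb E_\phi\sqrt{a_0^2+|\alpha_j|^2\cos^2\phi+|\alpha_{j+1}|^2\cos^2(K\phi+\delta_j)}.$$
Its derivative in $\delta_j$ is $w(\delta_j)+\mathcal O(\eta)$. The chain rule gives (6). ∎

### Proof of Lemma 3

Choose $n_0$ large given $\eta$, and then $\mu$ small. By (4), (M1) and (M2), the following hold together with probability at least $0.99$:

- The first $n_0$ samples are anchors, and both signs occur among the first $20$.
- For all $t$, $\frac1t\sum_{l\le t}(1+\|X^l\|)\mathbf 1\{X^l\text{ is not an anchor}\}\le\sqrt\mu$.
- For all $t\ge n_0$, $\|\bar X^t\|\le t^{-0.4}$ and $\big|\sum_{n_0<l\le t}(\sigma^l-\mathbb E_{l-1}\sigma^l)\big|\le t^{0.6}$.

Suppose the first anchor is positive, as the other case is symmetric. When the first negative anchor has been processed, one center has zeroth coordinate $1$ and the other has zeroth coordinate in $[-1,0.9]$. The off-axis parts of centers and anchors have norm at most $\mu$. From then until $n_0$, positive anchors therefore go to the former center and negative anchors to the latter.

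With our naming convention, $\sigma^l$ is thus the sign of $X^l$ for $20<l\le n_0$. In particular,
$$n_0|\omega^{n_0}|\le n_0\|\bar X^{n_0}\|+40\le2n_0^{0.6}.$$

We proceed by induction on $t\ge n_0$. Assume that all anchors at times $21,\dots,t$ were assigned by their sign, and that $|\omega^l|\le4l^{-0.4}$ for $n_0\le l\le t$. Then
$$\|u^t-e_0\|\le40/t+\mu+\sqrt\mu.$$
This gives $\|a^t-e_0\|\le\eta^2$ and, by (3), $|s^t|\le10t^{-0.4}$.

An anchor at time $t+1$ is therefore also assigned by its sign, and anchors contribute zero to $\mathbb E_t\sigma^{t+1}$. By (10),
$$|\mathbb E_t\sigma^{t+1}|\le|s^t|\sum_j\frac{3q_j}{\xi_ja_0^t}\le24|s^t|\sum_jR_j^{-2}\le\frac{|s^t|}{50}.$$
This proves (7) at time $t$. Summing the conditional means gives
$$(t+1)|\omega^{t+1}|\le2n_0^{0.6}+(t+1)^{0.6}+\tfrac13t^{0.6}\le4(t+1)^{0.6},$$
which closes the induction. Note also that under (7), ties have probability zero. ∎

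### Proof of Lemma 4

Fix a block $j$ and drop its subscript from $Y,z,y,\alpha,\Gamma$. We have $|Y^t|\le b:=2R_j/r_j$. Since $|Y^t|$ does not depend on $\sigma^t$, the number $v=\mathbb E_t|Y^{t+1}|^2$ is deterministic. The wheel alone contributes $\frac83R_j/r_j$ to it, so $1\le v\le b^2$.

Let $n_j=\lceil(b/\beta)^{100}\rceil$, which exceeds $n_0$. For $t\ge n_j$, the quantities $b$, $1/r_j$ and $1/\xi_j$ are at most $t^{0.01}$. Whenever (7) holds at such a time,
$$|\alpha^t-z^t|\le4t^{-0.79},\qquad(s^t/\xi_j)^2\le100t^{-0.78},\qquad\mathbb E_tY^{t+1}=\Gamma^t\alpha^t.\tag{11}$$
By (M2), except with probability $Cb^2n_j^{-0.04}\le0.01\cdot2^{-j}$,
$$|y^t-z^t|\le t^{-0.48}\qquad\text{for all }t\ge n_j.\tag{12}$$

• *Leaving the origin.* Let $\tau$ be the first $t\ge n_j$ at which $|z^t|\ge t^{-0.45}$ or (7) fails. Put $Z^t=tz^t$, so that $Z^{t+1}=Z^t+Y^{t+1}$. Define $Q^t=|Z^t|^2+8vt$, with increment
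$$\Delta=2\langle Z^t,Y^{t+1}\rangle+|Y^{t+1}|^2+8v.$$
For $n_j\le t<\tau$, we have $|Z^t|\le t^{0.55}$, and (5) gives $\Gamma^t\succeq\frac32I$. Using (11),
$$\mathbb E_t\Delta\ge\frac{3|Z^t|^2}t+9v-Ct^{-0.24},\qquad\mathbb E_t\Delta^2\le8v|Z^t|^2+162b^4,\qquad|\Delta|\le\frac{Q^t}2.$$
Now use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $Q^t\ge8vt$:
$$\mathbb E_t\log\frac{Q^{t+1}}{Q^t}\ge\frac{2|Z^t|^2+9vt}{tQ^t}-Ct^{-1.24}\ge\frac9{8t}-Ct^{-1.24}\ge\frac{1.12}t.$$
Hence $\log Q^t-1.12\log t$, stopped at $\tau$, is a submartingale.

On $\{\tau>n_j\}$, we have $Q^{n_j}\ge n_j$ and $Q^t\le12t^{1.1}$ for $n_j\le t\le\tau$. Optional stopping and monotone convergence give
$$0.02\,\mathbb E\log\tau\le0.12\log n_j+\log12,$$
so $\mathbb E\log\tau\le7\log n_j$. Except with probability $0.01\cdot2^{-j}$,
$$\log\tau\le700\cdot2^j\log n_j.\tag{13}$$

• *Reaching the circle.* Work on the event where (7) always holds and (12) and (13) hold for every block. Its probability is at least $0.97$. On this event, $\frac12\tau^{-0.45}\le|y^\tau|\le\tau$.

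As long as $|y^t|\ge\frac12t^{-0.45}$, an error of size $\mathcal O(t^{-0.48})$ is also $\mathcal O(\beta|y^t|)$. Equations (5), (8), (11) and (12) then give
$$|y^{t+1}|=|y^t|\Big(1+\frac{h(|y^t|)+\mathcal O(\eta^2)}{t+1}\Big),\qquad h(x)=\frac2{\sqrt{1+x^2}}-1.$$
If $\big||y^t|-\sqrt3\big|\ge\eta/2$, the numerator has the sign of $\sqrt3-|y^t|$ and magnitude at least $\eta/10$. In that case, $\log|y^t|$ moves toward $\log\sqrt3$ by at least $\eta/(20(t+1))$. In particular, the lower bound on $|y^t|$ persists.

Near $\sqrt3$, the steps have size $\mathcal O(1/t)$, which is less than $\eta/2$. Thus $\big||y^t|-\sqrt3\big|\le\eta$ whenever $\log t\ge C\eta^{-1}\log\tau$. By (13), it suffices that
$$\log t\ge C\eta^{-1}j2^j\log\frac1{\mu\beta}.$$
For small $\beta$, the right side is at most $3^{j-2}/\sqrt\beta$ for all $j$. Together with (11) and (12), this proves the lemma. ∎

### Proof of Lemma 5

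Write $\delta_l^t=K\theta_l^t-\theta_{l+1}^t$. Fix $j<m$ and $t\ge t_j$. For $l\in\{j,j+1\}$, Lemma 4 and (8) give
$$(t+1)(\theta_l^{t+1}-\theta_l^t)=\frac{\langle\mathrm i\alpha_l^t,\Gamma_l^t\alpha_l^t\rangle}{|y_l^t|^2}+\mathcal O(t^{-0.48}).$$
Since $t^{-0.48}\le\beta\eta$, (6) yields
$$(t+1)(\theta_l^{t+1}-\theta_l^t)=\frac{2\beta}3\big(Kw(\delta_l^t)-4w(\delta_{l-1}^t)+\mathcal O(\eta)\big).\tag{14}$$
Combining the two values of $l$,
$$(t+1)(\delta_j^{t+1}-\delta_j^t)=\frac{2\beta}3\big((K^2+4)w(\delta_j^t)-4Kw(\delta_{j-1}^t)-Kw(\delta_{j+1}^t)+\mathcal O(\eta)\big).$$

By Lemma 2, $M=\max w=-\min w$ is a positive absolute constant. If $|w(\delta_j^t)|\ge M/2$, the first term dominates, because $K^2/2>5K+1$ and $\eta$ is small. The increment then has the sign of $w(\delta_j^t)$.

There is an interval on which $w\le-M/2$, and it repeats with period $\pi$. The increments are $\mathcal O(\beta)$, which is less than its length. So $\delta_j$ cannot cross any of these intervals upward. In the same way, it cannot cross downward an interval on which $w\ge M/2$. Therefore
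$$|\delta_j^t-\delta_j^{t_j}|\le2\pi\qquad\text{for all }t\ge t_j.$$

By (14), $\theta_{j+1}$ moves by at most $C\beta\log t_{j+1}\le3^{j-1}$ between times $t_j$ and $t_{j+1}$. It follows that
$$KD_j\le2\pi+3^{j-1}+D_{j+1}.$$
Iterate this inequality and use $\frac{2\pi}{K-1}+\frac1{K-3}\le\frac8K$. ∎

### Proof of Theorem 1

Part (i) is Lemma 1 with $\kappa=0.1$, since $\sum_{t=k}^T\frac1{t+1}\ge\log\frac{T+2}{k+1}$.

For part (ii), take $P=P_m$ and $L=K^{m-1}r_m$, with $m$ chosen below. We work on the event of Lemma 4. By Lemma 1 and rescaling, we may also assume $\sum_t\|g(c^t)\|^2/(t+1)\le C$, at a cost of $0.01$ in probability.

• *Bound for the rotation.* We have $u=\frac{1+\omega}2c_1-\frac{1-\omega}2c_2$ and $p_1=\frac12(1+\mathbb E_t\sigma^{t+1})$. The definition of $g$ then gives
$$\mathbb E_t[\sigma^{t+1}X^{t+1}]-u^t=g_2(c^t)-g_1(c^t)+\tfrac12(\mathbb E_t\sigma^{t+1}-\omega^t)(c_1^t+c_2^t).$$
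The last term is $\mathcal O(t^{-0.8})$ by (3) and (7). Since $|y_m^t|\ge1$ for $t\ge t_m$, (8) and the Cauchy–Schwarz inequality imply
$$D_m\le\frac C{r_m}\sum_{t=2}^T\frac{\|g(c^t)\|+t^{-0.8}}{t+1}\le\frac{C_1\sqrt{\log T}}{r_m}$$
for an absolute constant $C_1\ge1$.

Choose the least $m$ with $L\ge KC_1\sqrt{\log T}$. Then $L\le K^2C_1\sqrt{\log T}$, and the dimension $2m+3$ is at most a constant times $\log\log T$. Lemma 5 gives $D_1\le9/K<0.001$.

• *The initial angle.* Define the skew-symmetric map $J$ by $(Jx)_j=\mathrm iK^{j-1}x_j$ for $1\le j\le m$, and by zero on the other coordinates. Every component except the drive is invariant under the rotations $e^{\psi J}$. For link $j$, this follows by shifting $\phi$ by $K^{j-1}\psi$.

The time $t_1$ does not depend on $\lambda$, so we may take $\lambda\le0.01/t_1$. With probability at least $0.99$, no drive sample occurs by time $t_1$. Conditionally on this, the law of $a_1^{t_1}$ is rotation invariant, because the algorithm commutes with isometries.

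Hence, except with probability $0.01+0.026$, the angle $\arg a_1^{t_1}$ is at distance at least $0.02$ from $\frac\pi2\mathbb Z$. By Lemma 4 and the bound on $D_1$, the angle $\arg a_1^t$ stays at distance at least $0.01$ from $\frac\pi2\mathbb Z$ for $t_1\le t\le T$.

• *Bound for the gradient when $t_1\le t\le T$.* We omit the time index, and $X$ denotes a fresh sample. Since $J$ is skew-symmetric and $\mathbb EX=0$,
$$\sum_{i=1}^2\langle g_i,Jc_i\rangle=-\frac12\langle\mathbb E[\sigma X],J(c_1-c_2)\rangle=-\frac{\langle\mathbb E[\sigma X],Ja\rangle}{1-\omega^2}.$$
The last numerator is the derivative of $\mathbb E|\langle X,e^{\psi J}a\rangle-s|$ at $\psi=0$. Invariant components contribute zero to it. Applying (10) to the drive, we obtain
$$\Big|\sum_i\langle g_i,Jc_i\rangle\Big|\ge\lambda r_1^2\Big(1-\frac{4s^2}{\xi_1^2}\Big)\frac{|\alpha_1|^2\,|\sin(2\arg\alpha_1)|}{\sqrt{a_0^2+(\operatorname{Re}\alpha_1)^2}}\ge\frac{\lambda r_1^2}{100}.\tag{15}$$

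We have $\mathbb E|X_j|\le28r_j$ for $1\le j\le m$, so $\mathbb E\|JX\|\le CL$. Also $N_i^t\ge t/3$ by (7). By (M1), except with probability $0.01$,
$$\|Jc_i^t\|\le\frac3t\sum_{l\le t}\|JX^l\|\le CL\qquad\text{for all }t\ge t_1.$$
With (15), this gives $\|g(c^t)\|\ge\lambda r_1^2/(C\sqrt{\log T})$.

• *Bound for the gradient when $t<t_1$.* Since $g_1+g_2=p_1c_1+p_2c_2$,
$$\sqrt2\,\|g(c)\|\ge\operatorname{dist}(0,[c_1,c_2]).\tag{16}$$
Condition on the components from which the first $t_1$ samples are drawn. Each component gives zero mass to every line. The means of any two disjoint nonempty groups of these samples are therefore linearly independent almost surely. So the minimum of the right side of (16) over $t\le t_1$ is almost surely positive.

With probability at least $0.995$, all levels that occur by time $t_1$ lie below a constant independent of $m$. This leaves finitely many sequences of components. For each of them, the law of the samples does not depend on $m$, up to an isometric embedding. Thus the minimum exceeds a positive constant independent of $m$, except with probability $0.01$.

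The failure probabilities sum to at most $0.03+0.01+0.036+0.01+0.01<0.1$. The parameters $\eta,\mu,\beta,\lambda$ do not depend on $T$. Dividing the samples by $\sqrt2$ completes the proof. ∎

### Proof of Corollary 1

Before rescaling, replace $X^t$ by $X^t+\varsigma V^t$. Here the $V^t$ are i.i.d., independent of the samples, with a smooth, symmetric, compactly supported density.

On the event used to prove Theorem 1(ii), almost surely no sample is tied between the two centers. As $\varsigma\to0$, the assignments up to time $T$ therefore eventually agree with the original ones, and the centers converge.

For $t\ge t_1$, the bisector has $P_m$-measure zero, so the gradients converge by dominated convergence. For $t<t_1$, the bound (16) holds for every law of mean zero. The event has probability strictly above $0.9$, so a small $\varsigma$ gives the claim with $2C_0$ in place of $C_0$. ∎

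### Proof of Corollary 2

Use $P_m$ and start at $(a,-a)$, where $a=e_0+\sum_{j=1}^m[\sqrt3\,r_je^{\mathrm i\pi/4}]_j$. The initial cost is $\mathcal O(\mu)$. By symmetry, the centers keep the form $(a,-a)$, the offset is zero, and one iteration maps $a$ to $\mathbb E[\sigma X]$.

Thus $\|a-e_0\|=\mathcal O(\mu)$ throughout, and $\alpha_j$ is mapped to $\Gamma_j\alpha_j$. The function $x\mapsto2x/\sqrt{1+x^2}$ fixes $\sqrt3$ and has derivative $1/4$ there. By (5), every $|\alpha_j|$ stays within $\eta$ of $\sqrt3$.

By (5) and (6), the angles $\theta_j=\arg\alpha_j$ satisfy (14) without the factor $t+1$. The argument of Lemma 5 applies with every $t_j=0$. Moreover, $a^{t+1}-a^t=g_2(c^t)-g_1(c^t)$ and $\sum_t\|g(c^t)\|^2\le2$. Hence $D_m\le C\sqrt T/r_m$.

Choose $m$ as before, with $\sqrt T$ in place of $\sqrt{\log T}$. Then $D_1<0.001$, and (15) holds for all $t\le T$. Since $\|Ja^t\|\le CL\le C\sqrt T$, the claim follows after rescaling. ∎

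## B An exponentially long run of Lloyd's algorithm

We prove Theorem 2. The notation in this section is independent of Appendix A.

**Reduction to a threshold network.** Let $G$ be a positive definite matrix indexed by $0,\dots,6m$, and let $x_0,\dots,x_{6m}\in\mathbb R^{6m+1}$ have Gram matrix $G$. The data set consists of the distinct points $\pm x_i$.

A sign vector $\sigma$ defines the clusters $\{\sigma_ix_i\}_i$ and $\{-\sigma_ix_i\}_i$, whose means are $\pm\frac1{6m+1}\sum_i\sigma_ix_i$. Provided no entry of $G\sigma$ vanishes, one Lloyd iteration is
$$\sigma\mapsto\operatorname{sign}(G\sigma).$$

**The matrix.** For $1\le j\le m$, level $j$ consists of the indices $6j-5,\dots,6j$. Define the outputs
$$o_0=\sigma_0,\qquad o_j=\sigma_{6j-4}-\sigma_{6j-2}+\sigma_{6j}.$$
Let $q=1/400$, $I_0=0$ and $d_0=1$. For $i$ in level $j$, put
$$I_i=\begin{cases}o_{j-1},&i=6j-5,\\2\sigma_{i-1}-o_{j-1},&i=6j,\\\sigma_{i-1},&\text{otherwise},\end{cases}\qquad d_i=\begin{cases}q^i/2,&i\text{ odd},\\q^i-q^{i+1}\mathbf 1\{i\ne6j\}-q^{6j+1},&i\text{ even}.\end{cases}$$
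Define the symmetric matrix $G$ by
$$\sigma^\top G\sigma=\sum_id_i\sigma_i^2+2\sum_iq^i\sigma_iI_i(\sigma),\qquad\sigma\in\mathbb R^{6m+1}.$$

Each linear form $I_i$ involves only smaller indices, with absolute coefficients summing to at most $5$. Each $\sigma_i$ occurs in later forms with absolute coefficients summing to at most $3$. For $l<i$,
$$2q^i|\sigma_i\sigma_l|\le\sqrt q\,(q^i\sigma_i^2+q^l\sigma_l^2).$$
Since $d_i\ge q^i/2$, we obtain $\sigma^\top G\sigma\ge(\frac12-8\sqrt q)\sum_iq^i\sigma_i^2$. So $G$ is positive definite. For sign vectors, we can write
$$(G\sigma)_i=d_i\sigma_i+q^iI_i+F_i,\qquad|F_i|\le3q^{i+1},\tag{17}$$
where $F_i$ collects the terms from larger indices.

**States.** Level $j$ is in phase $h_j\in\{0,\dots,6\}$ if its first $h_j$ signs equal $o_{j-1}$ and the others equal $-o_{j-1}$. In that case $o_j=\pm1$. For a fixed input $o_{j-1}$, the output $o_j$ changes sign exactly at the transitions $1\to2$, $3\to4$ and $5\to6$.

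Call $\sigma$ *valid* if $\sigma_0=1$, every level is in some phase, and $h_{j+1}\ge1$ whenever $j<m$ and $h_j$ is odd. We start from the means of the clusters given by $\sigma=(1,-1,\dots,-1)$. This state is valid, with $h_1=0$ and $h_j=6$ for $j\ge2$.

**One iteration.** Consider a valid state. By (17), $\sigma_0$ does not change. Fix a level $j$ and write $\iota=o_{j-1}$. If $h_j<6$, call its $(h_j+1)$-th index *active*.

Every other index of the level has $\sigma_iI_i\ge1$, so it keeps its sign by (17). The active index has $I_i=\iota=-\sigma_i$. If it is odd, then
$$\iota(G\sigma)_i\ge q^i/2-3q^{i+1}>0,$$
so it flips.

Suppose the active index $i$ is even, so that $h_j$ is odd. Let $\varepsilon=\pm1$ be the coefficient of $\sigma_i$ in $o_j$. Flipping $\sigma_i$ would add $2\varepsilon\iota$ to $o_j$ and reverse its sign, so $o_j=-\varepsilon\iota$. If $i\ne6j$, then $\sigma_{i+1}=-\iota$. For $j<m$, we therefore have
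$$\iota F_i=-q^{i+1}\mathbf 1\{i\ne6j\}-o_j\big(q^{6j+1}\sigma_{6j+1}-q^{6j+6}\sigma_{6j+6}\big).$$
Validity gives $\sigma_{6j+1}=o_j$. By the choice of $d_i$,
$$\iota(G\sigma)_i=q^{6j+6}\,o_j\,\sigma_{6j+6}.$$
This is positive if $h_{j+1}=6$ and negative otherwise. For $j=m$, there is no next level, and $\iota(G\sigma)_i=q^{6m+1}>0$.

Thus no ties occur, and the phases evolve simultaneously by the following rules:

- If $h_j\in\{0,2,4\}$, it increases by one.
- If $h_j$ is odd and $j<m$, it increases by one exactly when $h_{j+1}=6$. In that case $o_j$ changes sign and $h_{j+1}$ is reset to $0$.
- If $h_m$ is odd, it increases by one.

After an iteration, $h_{j+1}=0$ only if level $j+1$ was just reset, in which case $h_j$ is even. So the new state is valid.

**Counting.** Unless all phases equal $6$, the largest $j$ with $h_j<6$ advances. The algorithm therefore stops only when every level has completed its last pass from phase $0$ to phase $6$.

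Level $1$ makes one pass, and every pass of level $j<m$ resets level $j+1$ three times. Hence level $m$ makes $3^{m-1}$ passes, each taking six iterations. The run has at least $2\cdot3^m$ iterations. ∎
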